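# Sharp Scaling Laws For Subspace Denoising With Early Stopped Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear denoiser trained on signals from a low-dimensional subspace is a basic model for how reconstruction error depends on the training set size. For this model, Klug and Heckel bounded the risk of early stopped gradient descent by a multiple of the error floor plus decaying terms. Later matching bounds for linear regression require small stepsizes. In this work, we optimize over all constant stepsizes and all stopping times. Under a mild condition on the training set size, we determine the excess risk up to numerical constants for every noise level and ambient dimension. At low noise we determine its exact leading term. An odd number of large steps can be polynomially better than gradient descent with small steps, ridge regression, and principal component regression.

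## 1 Introduction

The performance of networks trained for image reconstruction levels off at moderate training set sizes. Klug and Heckel [KH23] explain this with a linear denoiser that is learned from $N$ examples. The signals lie in a $d$-dimensional subspace of $\mathbb R^n$, and the noise has variance $\sigma_z^2$.

Their main result [KH23, Thm. 2] assumes $(d+n\sigma_z^2)\log n\le N\le \xi d/\sigma_z^2$ and $N\log N\le n$. It states that, for a suitable stepsize and stopping time $k$, the risk of gradient descent obeys with high probability
$$
R(W^k)\le(8+2\xi)R(W^*)+c\Big(1+\frac{n\sigma_z^2}{d}\Big)\gamma\log n+c\,\xi\sqrt\gamma,\qquad \gamma=\frac{(d+n\sigma_z^2)\log n}{N}.\tag{1}
$$
Here $R(W^*)$ is the error floor. The authors note that this bound does not approach the floor, and leave a tighter analysis open [KH23, Appx. E].

General regression results now describe gradient descent with small stepsizes [Wu+26; Kim+26]. However, the stepsize in (1) is a free parameter, and small stepsizes turn out to be far from optimal. We therefore ask what gradient descent achieves when both parameters are chosen optimally. We make three contributions.

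- **A scaling law over all stepsizes.** For $\sigma_z\le1$ and $N\ge\max\{2d,\,c\log(2/\sigma_z)\}$, the optimal expected excess risk is, up to numerical constants, the smaller of one and
$$
\frac{\sigma_z^2(d+n\sigma_z^2)}{N}+\Big(\frac{n\sigma_z^2}{N}\Big)^2\min\Big\{1,\ \frac dN\log^2\Big(1+\frac{N}{n\sigma_z^2}\Big)\Big\}.
$$
Theorem 1 also covers $\sigma_z>1$. The lower bound includes stepsizes for which the iteration diverges.

- **The exact leading term.** When $\sigma_z$ and $(d+n\sigma_z^2)/N$ tend to zero, we compute the optimal excess risk up to a factor $1+o(1)$ and give parameters that attain it.

- **A benchmark for other learning rules.** We prove a lower bound for every estimator that is linear in the clean training signals. In the above limit, gradient descent attains it with constant one whenever the first term dominates.

Together, these results replace (1) by a two-sided characterization. For some problems covered by (1), that bound diverges, small stepsizes give an excess risk of order at least $N^{-1/2}$, and the optimal excess risk is $(1+o(1))N^{-5/4}$.

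## 2 Related work

**Learned linear denoisers.** Klug, Atik and Heckel [KAH23] prove a $1/N$ rate in the subspace model for one pass of stochastic gradient descent, with a constant that diverges as the noise vanishes. Kausik et al. [KSS23] study minimum-norm denoisers. Ghane et al. [GAH26] study least-squares denoisers when $N$ is proportional to $n$.

**Early stopping in regression.** The closest results are those of Wu et al. [Wu+26] and Kim et al. [Kim+26]. They hold for general covariances, and the latter gives matching upper and lower bounds for gradient descent at bounded signal-to-noise ratio. Both restrict the stepsize so that no direction is fitted beyond its least-squares value. Their lower bounds contain an implicit regularization term, of order $(n\sigma_z^2/N)^2$ in our model. We determine how far larger stepsizes reduce this term. Cheng [Che26] gives deterministic approximations for the risk of spectral filters. Beugnot et al. [BMR22] show that large stepsizes can help kernel methods.

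**Undoing implicit regularization.** It is known that many weak directions act like a ridge penalty and that counteracting this penalty can help. Existing remedies are negative ridge penalties [KLS20; TB23], rescaling the interpolator [Fre25], and adding a negative shift to gradient descent [Zha26]. We use the same principle, but leave the iteration unchanged.

**Proof techniques.** Proposition 1 adapts the idea behind Wahl's van Trees inequalities on the orthogonal group [Wah21]. Our lower bound for all stepsizes uses a Stein–Haff identity [Haf79] and matrix divided differences, which also appear in [Kim+26]. The perturbation argument follows Davis and Kahan [DK70]. A related separation of strong and weak directions is used in [Zha26].

## 3 Scaling laws for subspace denoising

We use the model of [KH23]. Let $U\in\mathbb R^{n\times d}$ have orthonormal columns, with $1\le d<n$. A signal $x\sim\mathcal N(0,UU^T)$ is observed as $y=x+z$, where $z\sim\mathcal N(0,\sigma_z^2I)$ is independent of $x$ and $\sigma_z>0$. The columns of $X,Y\in\mathbb R^{n\times N}$ are $N$ independent such pairs. The risk of a matrix $W$ is $R(W)=\frac1d\mathbb E\|Wy-x\|^2$.

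Throughout, $c$ is a numerical constant that may change from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

**The optimal linear estimator.** Put $s=\sigma_z^2/(1+\sigma_z^2)$ and $\tau=1-s$. The risk is minimized by $W^*=\tau UU^T$, and $R(W^*)=s$. We write $\mathcal E(W)=R(W)-R(W^*)$ and
$$
\delta=\sqrt{\frac dN},\qquad \theta=\frac{s(n-d)}N,\qquad v=\sqrt{s(\delta^2+\theta)},\qquad \phi=\theta\min\{1,\ \delta\log(1+1/\theta)\}.
$$
The quantity $\theta$ is the strength of the implicit ridge penalty. Note that $\phi\le\min\{\theta,\delta\}$ and
$$
v^2=R(W^*)\,\frac{d+n\sigma_z^2}{(1+\sigma_z^2)N}.
$$

**Estimators linear in the clean signals.** Gradient descent, ridge regression and principal component regression all return $X$ times a function of $Y$. The following benchmark for such estimators is proven in Appx. A.

**Proposition 1.** *Let $U$ be uniformly distributed, and let $W=XM(Y)$ for a measurable map $M$. Then, for all $d,n,N,\sigma_z$,*
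$$
\mathbb E\,\mathcal E(W)\ge\frac{\tau v^2}{\tau+v^2}.
$$

**Estimator learned end-to-end.** Gradient descent on $\|WY-X\|_F^2$ with normalized stepsize $\eta>0$ is
$$
W^0=0,\qquad W^{k+1}=W^k-\frac{\eta}{N(1+\sigma_z^2)}(W^kY-X)Y^T .
$$
Its optimal excess risk is
$$
\mathcal E_{\rm GD}=\inf_{\eta>0,\ k\ge0}\mathbb E\,\mathcal E(W^k).
$$

**Theorem 1.** *There is a numerical constant $c_0$ such that, if $N\ge\max\{2d,\ c_0\log(1/s)\}$, then*
$$
\mathcal E_{\rm GD}\asymp\min\{\tau,\ v^2+\phi^2\}.
$$
*Moreover, assuming only $N\ge2d$, there are explicit $\eta$ and $k$ for which, with probability at least $1-e^{-d}-6e^{-N/800}$,*
$$
R(W^k)\le R(W^*)+c\,(v^2+\phi^2).\tag{2}
$$

The proof is in Appx. B.

To state the leading term, let $\Gamma$ be a $d\times d$ standard Gaussian matrix and let $\zeta_d$ be a uniformly chosen eigenvalue of $(\Gamma+\Gamma^T)/\sqrt{2d}$. Define
$$
F_d(a)=\min_{w_0\in\mathbb R}\mathbb E\big(1-w_0e^{a\zeta_d}\big)^2=1-\frac{(\mathbb Ee^{a\zeta_d})^2}{\mathbb Ee^{2a\zeta_d}}.
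$$
For example, $F_1(a)=1-e^{-2a^2}$. Let
$$
a_*=\min_{u>0}\frac{1+e^u}{u}\approx3.591.
$$
The minimum is attained at $u=\log a_*$, so that $a_*\log a_*=1+a_*$.

**Theorem 2.** *Consider any sequence of problems with $\sigma_z\to0$, $(d+n\sigma_z^2)/N\to0$ and $N\ge c_0\log(1/s)$. Then*
$$
\mathcal E_{\rm GD}=(1+o(1))\Big[v^2+\theta^2F_d\big(a_*\,\delta\log(1/\theta)\big)\Big].
$$

The proof is in Appx. C. Suppose the second term is not negligible and $\delta\log(1/\theta)$ is bounded. Then the optimum is attained, to leading order, by an odd $k\sim\log(1/\theta)/\log a_*$ and a stepsize $\eta\to1+1/a_*\approx1.278$.

**Discussion.** The assumptions of (1) force $\sigma_z$ and $(d+n\sigma_z^2)/N$ to vanish as $n\to\infty$. Theorem 2 therefore covers that whole regime, except for noise levels exponentially small in $N$. Compared with (1), the bound (2) has coefficient one on the error floor, no $\sqrt\gamma$ term, and no upper limit on $N$. Its excess term is at most $c(s+\theta)\gamma/\log n$.

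Large steps are needed for this. Suppose $N\ge2d$ and $n-d\ge16N$. Consider any estimator that multiplies the least-squares coefficients along the singular directions of $Y$ by factors that are at most one and depend only on $Y$. This includes gradient descent with small steps or even $k$, gradient flow, ridge regression with a nonnegative penalty, and principal component regression. In line with [Wu+26; Kim+26], we show in Appx. B.1 that
$$
\mathbb E\,\mathcal E(W)\ge\tau\big(1-6e^{-N/800}\big)\Big(\frac{\theta}{16+\theta}\Big)^2.\tag{3}
$$
An odd number of large steps overshoots the least-squares fit and can cancel this bias on average. The overshoot varies with the sample eigenvalues, and $F_d$ measures the fraction of the squared bias that remains.

For example, fix $d$ and let $\sigma_z^2=1/N$ and $n=\lceil N^{7/4}\rceil$. For large $N$ the assumptions of (1) hold with $\xi=1$, but its right-hand side diverges. The bound (3) is of order $N^{-1/2}$, whereas Theorem 2 gives $\mathcal E_{\rm GD}\sim N^{-5/4}$.

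## 4 Conclusion

We determined the excess risk of optimally tuned early stopped gradient descent for subspace denoising. It has two terms. The first is shared by all estimators that are linear in the clean signals. The second is the part of the implicit ridge bias that a constant stepsize cannot cancel.

**Limitations.** In $\mathcal E_{\rm GD}$, the stepsize and stopping time may depend on $d,n,N,\sigma_z$, but not on the sample. Theorem 1 does not cover $N<2d$, and the exact leading term is for vanishing noise. Proposition 1 cannot extend to arbitrary estimators, because $d$ clean signals already reveal the subspace.

**Future research.** It would be interesting to find the corresponding laws for stepsize schedules and for signal covariances with unequal eigenvalues.

## A Proof of Proposition 1: Risk bound for estimators linear in the clean signals

Complete $U$ to an orthogonal matrix $[U,U_\perp]$, which we take to be Haar distributed in this section. Define
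$$
\bar Y=\frac{Y}{\sqrt{N(1+\sigma_z^2)}},\qquad A=U^T\bar Y,\qquad B=\frac{U_\perp^T\bar Y}{\sqrt s},\qquad S=\bar Y\bar Y^T .
$$
Gaussian conditioning gives $U^TX/\sqrt N=\sqrt\tau A+\sqrt sG$. Given $[U,U_\perp]$, the matrices $A,B,G$ are independent with i.i.d. $\mathcal N(0,1/N)$ entries. For a matrix with $d$ rows we write $|\cdot|=\|\cdot\|_F/\sqrt d$, which is at most the operator norm.

Rescale $M$ so that $W=XM/\sqrt{N(1+\sigma_z^2)}$. The covariance of $y$ is $\Sigma=(UU^T+sU_\perp U_\perp^T)/\tau$, and $\mathcal E(W)=\frac1d\|(W-W^*)\Sigma^{1/2}\|_F^2$. Hence
$$
\mathcal E(W)=\Big|\sqrt\tau\,\big[AMU-I,\ \sqrt sAMU_\perp\big]+\sqrt s\,G\big[MU,\ \sqrt sMU_\perp\big]\Big|^2.\tag{4}
$$

Let $u,u'$ be the first columns of $U,U_\perp$, and let $b^2=\mathbb E|AMU-I|^2$. We average over $G$ and use that, given $Y$, the columns within $U$ and within $U_\perp$ are exchangeable. This gives
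$$
\mathbb E\,\mathcal E(W)=\tau b^2+s\delta^2\,\mathbb E\|Mu\|^2+s(n-d)\Psi,\qquad
\Psi=\mathbb E\Big[\tau(u^T\bar YMu')^2+\frac sN\|Mu'\|^2\Big].\tag{5}
$$
We may assume this is finite, which makes all expectations below finite.

Put $m=\mathbb E[u^T\bar YMu]=\frac1d\mathbb E\operatorname{tr}(AMU)$. Then $m\ge1-b$. Since $\mathbb E\|\bar Y^Tu\|^2=1$, Cauchy–Schwarz gives $\mathbb E\|Mu\|^2\ge m^2$.

Next we bound $\Psi$. Given $Y$, the density of $[U,U_\perp]$ with respect to Haar measure is proportional to $\exp\big(\frac{N\tau}{2s}\operatorname{tr}(U^TSU)\big)$. Haar measure is invariant under
$$
(u,u')\mapsto(u\cos t+u'\sin t,\ u'\cos t-u\sin t).
$$
So the derivative at $t=0$ of the product of $u^T\bar YMu'$ and this density integrates to zero. After averaging over $Y$, this reads
$$
m=\mathbb E\Big[\frac{N\tau}{s}(u^TSu')(u^T\bar YMu')+\langle\bar Y^Tu',Mu'\rangle\Big].
$$
We have $\mathbb E(u^TSu')^2=s/N$ and $\mathbb E\|\bar Y^Tu'\|^2=s$. By Cauchy–Schwarz,
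$$
m^2\le\Psi\Big(\frac{N^2\tau}{s^2}\cdot\frac sN+\frac Ns\cdot s\Big)=\frac Ns\Psi .
$$
Inserting both bounds into (5) yields
$$
\mathbb E\,\mathcal E(W)\ge\tau b^2+(1-b)_+^2\,v^2.\tag{6}
$$
Minimizing over $b\ge0$ proves the proposition. ∎

## B Proof of Theorem 1: Risk of optimally tuned gradient descent

Let $q(\lambda)=(1-\eta\lambda)^k$ and let $g$ be the polynomial $(1-q(\lambda))/\lambda$. Solving the recursion shows that $W^k$ corresponds to $M=g(K)\bar Y^T$, where
$$
K=\bar Y^T\bar Y=A^TA+\theta I+\Delta,\qquad \Delta=sB^TB-\theta I .
$$
By (4),
$$
\mathbb E[\mathcal E(W^k)\mid A,B]=\tau\mathcal B(g)^2+\mathcal V(g)^2,\tag{7}
$$
where
$$
\mathcal B(g)=|Ag(K)A^T-I|,\qquad
\mathcal V(g)^2=\tau s^2|Ag(K)B^T|^2+\frac sN\|g(K)A^T\|_F^2+\frac{s^3}N\|g(K)B^T\|_F^2 .
$$
The map $\mathcal V$ is a seminorm, and $\mathbb E\mathcal V(1)^2=\tau s\theta+s\delta^2+s^2\theta=v^2$. These distributions do not depend on $U$. Thus (6) holds for every fixed $U$, with $b^2=\mathbb E\mathcal B(g)^2$.

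Let $t_1\ge\dots\ge t_d$ be the eigenvalues of $T=AA^T$, and let $\lambda_1\ge\dots\ge\lambda_N$ be those of $K$. We abbreviate
$$
\kappa=\sqrt{(n-d)/N},\qquad\rho=s+\theta,\qquad r=s(\kappa+\delta).
$$
Then $\theta=s\kappa^2$, $s\kappa\le v$, $r\lesssim\min\{v,\rho\}$ and $\delta r\lesssim\sqrt\rho\,v$. We first state the estimates that are proven in Appx. D.

**Bounds on the Gaussian matrices.** There is a function $\omega\ge0$ of $(A,B)$ with $\mathbb P(\omega>t)\le6e^{-Nt^2/2}$ such that the following holds. Put $Z=1+\omega/\delta$ and $\mathcal G=\{\omega\le1/20\}$. On $\mathcal G$,
$$
\begin{gathered}
\tfrac1{18}\le t_i\le3.1,\qquad|t_i-1|\le3Z\delta,\qquad\mathcal V(1)\lesssim Zv,\\
s(\kappa-2)_+^2I\preceq sB^TB\preceq5\rho I,\qquad\|\Delta\|\le4s(\kappa+1)\le5\rho .
\end{gathered}\tag{8}
$$
Note that $\mathbb P(\mathcal G^c)\le6e^{-N/800}$ and $\mathbb P(Z>1+t)\le6e^{-dt^2/2}$. In particular, $\mathbb Ee^{aZ}$ is bounded in terms of $a$ alone.

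**Bounds on the two terms in equation (7).** Suppose $\rho\le\rho_0$, a small numerical constant. Define
$$
f^2=\frac1d\sum_{i\le d}\big(\theta+q(\lambda_i)\big)^2,\qquad\bar g=1+\max_{i>d}|g(\lambda_i)| .
$$
On $\mathcal G$, for all $\eta$ and $k$,
$$
|\lambda_i-\theta-t_i|\lesssim\min\{\|\Delta\|,\ Z^2(\delta r+r^2)\}\qquad(i\le d),\tag{9}
$$
$$
|\mathcal B(g)-f|\lesssim(Z\delta+\rho)f+Z\delta\theta+Z^2(\delta r+\bar gr^2),\tag{10}
$$
$$
\mathcal V(g-1)\lesssim Zv\Big(Z\delta+\max_{i\le d}|q(\lambda_i)|+\bar g\sqrt\rho\Big).\tag{11}
$$
If moreover $\eta\le2$, $1\le k\le145\log(1/\rho)$ and $N\ge c_0\log(1/s)$, then
$$
\mathbb E[\mathcal E(W^k)\mathbf 1_{\mathcal G^c}]\lesssim sv^2.\tag{12}
$$

**Upper bound.** The choice $k=0$ has excess risk $\tau$, so it remains to attain $v^2+\phi^2$. Put $\varepsilon=\delta+\sqrt\rho\log(1/\rho)$. We distinguish three cases.

*Case 1: $\rho>\rho_0$.* Take $\eta=k=1$, so that $g=1$. Then $\mathbb E\mathcal E(W^1)=\tau(d+1)/N+v^2$. Either $s$ or $\theta$ exceeds $\rho_0/2$. In the first case $\delta\lesssim v$, and in the second $\delta\lesssim\phi$. This gives the bound in expectation. By (8), we also have $\mathcal B(1)+\mathcal V(1)\lesssim Z(v+\phi)$ on $\mathcal G$.

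*Case 2: $\rho\le\rho_0$ and $\delta\log(1/\rho)>1$.* Take $\eta=1/4$ and $k=\lceil144\log(1/\rho)\rceil$. On $\mathcal G$ we have $\lambda_i\in[1/18,4]$ for $i\le d$, so $0\le q(\lambda_i)\le\rho^2$. Here $\phi=\theta$ and $\rho\le\delta$, which gives $\rho^2\le\delta\theta+\delta s\le\phi+\sqrt s\,v$.

*Case 3: $\rho\le\rho_0$ and $\delta\log(1/\rho)\le1$.* Take
$$
k=\text{the largest odd integer}\le\frac{\log(1/\rho)}{\log a_*},\qquad\eta=\frac{1+(w_0\theta)^{1/k}}{1+\theta},\tag{13}
$$
with $w_0=1$. For $i\le d$ let $x_i=\lambda_i-1-\theta$. Then
$$
\theta+q(\lambda_i)=\theta-(\theta^{1/k}+\eta x_i)^k .
$$
Since $\eta\le2$, $\theta\le\rho$ and $\rho^{1/k}\ge a_*^{-3}\ge1/50$, the mean value theorem gives
$$
|\theta+q(\lambda_i)|\le2k|x_i|\big(\rho^{1/k}+2|x_i|\big)^{k-1}\le100\,k\rho|x_i|\,e^{100k|x_i|}.
$$
By (8) and (9), on $\mathcal G$ we have $k|x_i|\lesssim Zk\delta+k\rho\lesssim Z$ and $|x_i|\lesssim Z^2(\delta+\sqrt\rho\,v)$. Furthermore, $k\rho\le1$ and $k\rho\delta=k\delta\theta+k\delta s\le\phi+\varepsilon v$.

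In Cases 2 and 3 we have thus shown that, on $\mathcal G$,
$$
\max_{i\le d}|\theta+q(\lambda_i)|\lesssim e^{cZ}(\phi+\varepsilon v),\qquad\text{and hence}\qquad\max_{i\le d}|q(\lambda_i)|\lesssim e^{cZ}\varepsilon .
$$
Also $\lambda_{d+1}\le5\rho$, so Bernoulli's inequality gives $\bar g\le1+\eta k\lesssim\log(1/\rho)$. Equations (10) and (11) now yield
$$
\mathcal B(g)\lesssim e^{cZ}(\phi+\varepsilon v),\qquad\mathcal V(g)\le\mathcal V(1)+c\,e^{cZ}\varepsilon v .
$$
With (7), (12) and Minkowski's inequality, we obtain for $\rho\le\rho_0$
$$
\sqrt{\mathcal E_{\rm GD}}\le(1+c\,\varepsilon)v+c\,\phi.\tag{14}
$$

For (2), note that in all three cases $\mathcal B(g)+\mathcal V(g)\lesssim v+\phi$ on $\mathcal G\cap\{Z\le5\}$. For a fixed matrix $M_0$, Gaussian concentration gives $|GM_0|\le3\|M_0\|_F/\sqrt N$ with probability at least $1-e^{-2d}$. Applied to (4), this shows $\sqrt{\mathcal E(W^k)}\le\mathcal B(g)+4\mathcal V(g)$. Since $6e^{-8d}+e^{-2d}\le e^{-d}$, equation (2) follows.

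**Lower bound.** By (6), $\mathcal E_{\rm GD}\ge\frac12\min\{\tau,v^2\}$. This suffices if $s\ge1/2$, where $\phi\le\delta\le\sqrt2v$. It also suffices if $\kappa<4$, where $\phi\le s\kappa^2\le4v$. For $s<1/2$ and $\kappa\ge4$, we show in Section B.1 that for all $\eta$ and $k$
$$
b\gtrsim\phi.\tag{15}
$$
Then (6) also gives $\mathcal E_{\rm GD}\gtrsim\phi^2$, and Theorem 1 follows. ∎

### B.1 Proof of equations (3) and (15)

Let $\mu$ be the probability measure on $[0,\lambda_1]$ defined by $\int h\,d\mu=\frac1d\operatorname{tr}(U^Th(S)U)$, and let $\nu=\theta/(32+2\theta)$. Since $\kappa\ge4$, equation (8) gives $K\succeq A^TA+\frac\theta4I$ on $\mathcal G$. Therefore
$$
\mu(\{0\})=\frac1d\operatorname{tr}(I-AK^{-1}A^T)\ge\frac1d\sum_{i\le d}\frac{\theta/4}{t_i+\theta/4}\ge2\nu .\tag{16}
$$
Equation (7) holds for any function $g$ chosen from $Y$. If $g(K)\preceq K^{-1}$, then (16) gives $\mathcal B(g)\ge2\nu$ on $\mathcal G$. This proves (3).

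We turn to (15). If $b\ge\nu/2$ we are done, since $\nu\gtrsim\min\{\theta,1\}\ge\phi$. So assume $b<\nu/2$. By Markov's inequality and $N\ge c_0\log2$, the event
$$
\mathcal H=\mathcal G\cap\{Z\le5\}\cap\{\mathcal B(g)\le\nu\}
$$
has probability at least $1/2$.

Put $\Phi=Ag(K)A^T-I=-U^Tq(S)U$ and $q_-=\max\{-q,0\}$. On $\mathcal H$ we have $\int q\,d\mu\le|\Phi|\le\nu$. With $q(0)=1$ and (16), this gives
$$
\int q_-\,d\mu\ge\nu.\tag{17}
$$
Hence $k$ is odd and $q$ is decreasing. Define
$$
D(\lambda,\lambda')=\frac{q(\lambda')-q(\lambda)}{\lambda-\lambda'}\ge0,\qquad J=\iint\lambda\,D(\lambda,\lambda')\,d\mu(\lambda)\,d\mu(\lambda'),
$$
with $D(\lambda,\lambda)=-q'(\lambda)$. We show that $b\ge\delta\,\mathbb EJ/\sqrt2$, and that $\delta J\gtrsim\phi$ on $\mathcal H$. Since $J\ge0$ everywhere, these two claims prove (15).

**The slope of $q$ bounds the bias from below.** Let $u_i$ and $\bar y_p$ be the columns of $U$ and $\bar Y$. Then $\partial S/\partial A_{ip}=u_i\bar y_p^T+\bar y_pu_i^T$. Let $(\alpha_j,\psi_j)$ be orthonormal eigenpairs of $S$, and put $P_{jl}=\psi_j^TUU^T\psi_l$. The derivative of $-q(S)$ in a direction $\dot S$ is
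$$
\sum_{j,l}D(\alpha_j,\alpha_l)\,\psi_j\psi_j^T\dot S\psi_l\psi_l^T,
$$
as one checks on monomials. Gaussian integration by parts, together with $\sum_p\bar y_p\bar y_p^T=S$, gives
$$
\mathbb E\operatorname{tr}\big(\Phi(T-I)\big)
=\frac1N\,\mathbb E\sum_{i,p}\Big(\frac{\partial\Phi}{\partial A_{ip}}A\Big)_{ip}
=\frac1N\,\mathbb E\sum_{j,l}D(\alpha_j,\alpha_l)\big(\alpha_lP_{jj}P_{ll}+\alpha_jP_{jl}^2\big)
\ge\frac{d^2}N\,\mathbb EJ .
$$
We have $\mathbb E\|\Phi\|_F^2=db^2$ and $\mathbb E\|T-I\|_F^2=d(d+1)/N$. Cauchy–Schwarz thus gives $b\ge\delta\,\mathbb EJ/\sqrt2$.

**Overshooting forces a large slope.** For $\lambda>1/\eta$ let $L(\lambda)=k\eta\lambda/(\eta\lambda-1)$. This function is decreasing and at least one. For all $\lambda'\ge0$,
$$
\lambda D(\lambda,\lambda')\ge\frac{q_-(\lambda)}e\min\Big\{L(\lambda),\ \frac\lambda{(\lambda-\lambda')_+}\Big\}.\tag{18}
$$
To see this, write $x=\eta\lambda-1>0$ and $x'=\eta\lambda'-1$. If $x'\ge(1-1/k)x$, the mean value theorem gives $D\ge\eta kx^{k-1}/e$. Otherwise $x^k-(x')^k\ge(1-1/e)x^k$.

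We now work on $\mathcal H$. The minimum in (18) is at least one, so $J\ge\nu/e$ by (17). If $\max\{\delta,\theta\}\ge1/240$, this already gives $\delta J\gtrsim\min\{\delta,\theta\}\ge\phi$.

Otherwise, let $\epsilon_1=120(\delta+\theta)<1$. By (8), the mean of $\mu$ is $\operatorname{tr}(T)/d\ge1-15\delta$, and $1/2\le\lambda_1\le1+15\delta+10\theta$. By Markov's inequality, the interval $\mathcal I=[(1-\epsilon_1)\lambda_1,\lambda_1]$ has $\mu(\mathcal I)\ge1/2$. Restricting $\lambda'$ to $\mathcal I$ in (18) gives
$$
J\ge\frac1{2e}\min\{L(\lambda_1),\ 1/\epsilon_1\}\int q_-\,d\mu .
$$
If $L(\lambda_1)\ge1/(2\epsilon_1)$, then $J\gtrsim\nu/\epsilon_1$.

If not, put $h_1=q_-(\lambda_1)$, which is at least $\nu$ by (17). On $\mathcal I$, Bernoulli's inequality gives $q_-\ge h_1(1-\epsilon_1L(\lambda_1)/k)^k\ge h_1/2$. Since $L(\lambda_1)=k(1+h_1^{-1/k})$,
$$
J\gtrsim h_1L(\lambda_1)\ge kh_1^{1-1/k}\ge k\nu^{1-1/k}\ge\nu\log(1/\nu).
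$$

Finally, $\nu\asymp\theta$, and both $\log(1/\nu)$ and $1/\theta$ are at least $\log(1+1/\theta)$. So in either case
$$
J\gtrsim\theta\min\{1/\delta,\ \log(1+1/\theta)\}=\phi/\delta .
$$
This proves (15).

## C Proof of Theorem 2: The exact leading term

Put $\ell=\log(1/\theta)$ and $\beta=a_*\delta\ell$. It suffices to show that every subsequence has a further subsequence along which the claim holds. We may therefore assume that $d$ is constant or tends to infinity, that $\beta\to\beta_\infty\in[0,\infty]$, and that $\phi/v$ converges in $[0,\infty]$.

**Limit distributions.** Let $\iota$ be uniform on $\{1,\dots,d\}$ and independent of the data. Both $\zeta_d$ and $(t_\iota-1)/\delta$ converge in distribution to the same variable $\zeta$. For constant $d$, this is the central limit theorem for $T$, with $\zeta=\zeta_d$. For $d\to\infty$ and $d/N\to0$, both spectral distributions converge to the semicircle law on $[-2,2]$, by Wigner's theorem and [BY88] respectively.

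In either case $\zeta$ has no atoms. So the probability that such a convergent sequence lies in a deterministic interval of vanishing length tends to zero. By (23) below, each exponential moment of $\zeta_d$ is bounded uniformly in $d$.

Define $F$ like $F_d$, with $\zeta$ in place of $\zeta_d$. It is positive on $(0,\infty)$. It is also nondecreasing there, because $a\mapsto\log\mathbb Ee^{a\zeta}$ is convex. We have
$$
F_d(\beta)\sim
\begin{cases}
\beta^2\operatorname{Var}\zeta,&\beta_\infty=0,\\
F(\beta_\infty),&0<\beta_\infty<\infty,\\
1,&\beta_\infty=\infty.
\end{cases}\tag{19}
$$
The first two cases follow from $F_d(a)=\operatorname{Var}(e^{a\zeta_d})/\mathbb Ee^{2a\zeta_d}$ and uniform integrability. For the third, fix $\epsilon_0>0$. Whatever $w_0$ is, the condition $w_0e^{\beta\zeta_d}\in[\epsilon_0,2]$ confines $\zeta_d$ to an interval of vanishing length.

In particular, $\theta^2F_d(\beta)/\phi^2$ stays bounded away from zero and infinity.

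**Reduction to a scalar problem.** If $\phi/v\to0$, then (6) and (14) give $\mathcal E_{\rm GD}\sim v^2$, as claimed. So assume $v=O(\phi)$. Then $\sqrt s\,\delta\le v=O(\theta\delta\ell)$, which implies
$$
s=o(\theta),\qquad\kappa\to\infty,\qquad\rho\sim\theta,\qquad v=o(\delta),\qquad s=o(v).
$$

On $\mathcal G$, we have $\lambda_i\ge\theta/4$ for all $i$. For $i>d$, convexity of $\lambda\mapsto|1-\eta\lambda|$ gives
$$
|q(\lambda_i)|\le\max\Big\{1,\ \min_{j\le d}|q(\lambda_j)|\Big\}\le1+\theta+f .
$$
Hence $\bar g\lesssim(1+f)/\theta$. Since $r^2\lesssim s\theta$, we get $\bar gr^2\lesssim s(1+f)$. The quantities $\delta\theta$, $\delta r$ and $s$ are all $o(\phi)$. So (10) becomes
$$
|\mathcal B(g)-f|\le\epsilon Z^2(f+\phi)\qquad\text{on }\mathcal G,\tag{20}
$$
where $\epsilon\to0$ is deterministic and does not depend on $\eta$ or $k$.

Define
$$
\chi=\frac{\lambda_\iota-1-\theta}\delta,\qquad w(x)=-\frac{q(1+\theta+\delta x)}\theta .
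$$
Then $f^2=\theta^2\,\mathbb E_\iota(1-w(\chi))^2$. On $\mathcal G$ we have $\|\Delta\|\lesssim v=o(\delta)$. By (9), $\chi\to\zeta$ in distribution, and eventually $|\chi|\le4Z$ on $\mathcal G$.

If $w(x_0)=w_0>0$ at some point $x_0$, then $k$ is odd and $\eta(1+\theta+\delta x_0)=1+(w_0\theta)^{1/k}$. Consequently
$$
w(x)=w_0\Big(1+\frac{a(x-x_0)}k\Big)^k,\qquad a=\frac{\delta k\big(1+(w_0\theta)^{-1/k}\big)}{1+\theta+\delta x_0}.\tag{21}
$$

**Upper bound.** If $\beta_\infty=\infty$, use the parameters of Case 2. Then $f\le\theta+\rho^2\sim\theta$ on $\mathcal G$.

If $\beta_\infty<\infty$, use (13) with the constant $w_0=\mathbb Ee^{\beta_\infty\zeta}/\mathbb Ee^{2\beta_\infty\zeta}$. Then (21) holds with $x_0=0$. Moreover $k\sim\ell/\log a_*$ and $(w_0\theta)^{-1/k}\to a_*$, so $a\sim\beta$. There are two subcases.

- If $\beta_\infty>0$, then $w(\chi)\to w_0e^{\beta_\infty\zeta}$ in distribution, and $|w(\chi)|\le w_0e^{a|\chi|}$.
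- If $\beta_\infty=0$, then $w_0=1$ and $(w(\chi)-1)/a\to\zeta$ in distribution, with $|w(\chi)-1|/a\le|\chi|e^{a|\chi|}$.

In every case $f\le e^{O(Z)}\phi$ on $\mathcal G$. Uniform integrability, (19) and (20) give
$$
\mathbb E[\mathcal B(g)^2\mathbf 1_{\mathcal G}]\le(1+o(1))\,\theta^2F_d(\beta).
$$
On $\mathcal G$ we also have $\max_{i\le d}|q(\lambda_i)|\le\theta e^{O(Z)}$ and $\bar g\lesssim\log(1/\rho)$. So (11) gives $\mathbb E[\mathcal V(g)^2\mathbf 1_{\mathcal G}]\le(1+o(1))v^2$. Together with (7) and (12), this proves the upper bound.

**Lower bound.** Let $\Omega=\mathcal G\cap\{Z\le\epsilon^{-1/4}\}$, so that $\mathbb P(\Omega)\to1$. We claim that for every sequence of parameters $(\eta,k)$,
$$
\mathcal D:=\mathbb E\big[(1-w(\chi))^2\mathbf 1_\Omega\big]\ge(1-o(1))F_d(\beta).\tag{22}
$$

Suppose instead that $\mathcal D\le(1-\epsilon_0)F_d(\beta)$ along a subsequence, for some $\epsilon_0\in(0,1)$. Outside $\mathcal I_0=[\epsilon_0/4,2]$ we have $(1-w)^2\ge1-\epsilon_0/2$. Since $F_d\le1$, it follows that
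$$
\liminf\mathbb P(w(\chi)\in\mathcal I_0)>0.
$$
By tightness of $\chi$, there is a bounded deterministic sequence $x_0$ with $w_0=w(x_0)\in\mathcal I_0$. Thus (21) applies. The definition of $a_*$, with $u=k^{-1}\log(1/(w_0\theta))$, gives
$$
a\ge(1-o(1))\beta .
$$
Pass to a subsequence along which $x_0$ and $w_0$ converge, and $a$ and $k$ converge in $[0,\infty]$. Each possibility leads to a contradiction.

1. *$a\to\infty$.* For $h>0$ we have $|k(h^{1/k}-1)|\le\max\{h,|\log h|\}$. So $w^{-1}(\mathcal I_0)$ is an interval of length $O(1/a)$, and $\mathbb P(w(\chi)\in\mathcal I_0)\to0$.

2. *$a\to a_\infty\in(0,\infty)$ and $k$ is bounded.* Then $a/\beta\to\infty$ by (21), so $F_d(\beta)\to0$. But $w(\chi)$ has a nonconstant limit in distribution, so $\liminf\mathcal D>0$ by Fatou's lemma.

3. *$a\to a_\infty\in(0,\infty)$ and $k\to\infty$.* Then $w(\chi)$ converges in distribution to a multiple of $e^{a_\infty\zeta}$, so $\liminf\mathcal D\ge F(a_\infty)$. This number is positive and at least $F(\beta_\infty)=\lim F_d(\beta)$.

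4. *$a\to0$.* Then $\beta\to0$, and (19) gives $\limsup\mathcal D/a^2\le(1-\epsilon_0)\operatorname{Var}\zeta$. On the other hand,
$$
\frac{w(\chi)-1}a=\frac{w_0-1}a+w_0(\chi-x_0)+o_{\mathbb P}(1).
$$
Hence $(w_0-1)/a$ is bounded and $w_0\to1$. Along a further subsequence, the left side converges in distribution to $\zeta$ plus a constant. Fatou's lemma gives $\liminf\mathcal D/a^2\ge\operatorname{Var}\zeta$.

This proves (22). By (20), $b^2\ge(1-o(1))\theta^2F_d(\beta)$. Finally, (6) gives
$$
\mathbb E\,\mathcal E(W^k)\ge\tau b^2+v^2-2bv^2\ge(\tau-v)(b^2+v^2),
$$
and $\tau-v\to1$. Applying this to parameters that attain $\mathcal E_{\rm GD}$ up to a factor $1+o(1)$ proves Theorem 2. ∎

## D Auxiliary proofs

### D.1 Bounding the Gaussian matrices: Proof of equation (8)

Let $\Gamma\in\mathbb R^{m\times l}$ have i.i.d. $\mathcal N(0,1/N)$ entries. By [DS01, Thm. II.13], with probability at least $1-2e^{-Nt^2/2}$,
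$$
\big|\,\|\Gamma x\|-\sqrt{m/N}\,\big|\le\sqrt{l/N}+t\qquad\text{for all unit vectors }x.\tag{23}
$$
Write $A=T^{1/2}O^T$, where $O\in\mathbb R^{N\times d}$ has orthonormal columns. Since $O$ is independent of $B$, the matrix $BO$ has i.i.d. $\mathcal N(0,1/N)$ entries. Let $\omega$ be the smallest $t\ge0$ for which (23) holds for $A^T$, $B$ and $BO$. The union bound gives the stated tail. We now work on $\mathcal G$.

The singular values of $A$ are within $Z\delta=\delta+\omega\le0.76$ of one. This gives the bounds on $t_i$.

For unit vectors $x$ we have $|\|Bx\|-\kappa|\le2$. This gives the bounds on $sB^TB$ and $\Delta$. It also gives
$$
\|B\|_F^2\le\min\{n-d,N\}(\kappa+2)^2\le9(n-d).
$$

Next, we have
$$
s\|AB^T\|\lesssim Zr,\qquad\|A\Delta A^T\|\lesssim Z^2\delta r,\qquad\|A\Delta\|\lesssim Zr.\tag{24}
$$
The first two bounds follow from $\|BO\|\le\kappa+Z\delta$ and $\|O^T\Delta O\|\le sZ\delta(2\kappa+Z\delta)$. For the third, use $\|\Delta\|\le8s\kappa$ if $\kappa\ge1$. If $\kappa<1$, use $A\Delta=sAB^TB-s\kappa^2A$ and $\|B\|\le3$.

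Combining these bounds gives $\mathcal V(1)^2\lesssim Z^2r^2+s\delta^2+s^3\kappa^2\lesssim Z^2v^2$.

### D.2 Separating the leading eigenvalues: Proof of equations (9)–(11)

We work on $\mathcal G$ with $\rho\le\rho_0$. Write $K=Q_1\Lambda_1Q_1^T+Q_2\Lambda_2Q_2^T$, where $\Lambda_1$ holds the $d$ leading eigenvalues. Put $H=AQ_1$ and $H_2=AQ_2$.

Since $A^TA$ has rank $d$, we have $\|\Lambda_2\|\le5\rho$. Multiplying $AK=(T+\theta I)A+A\Delta$ by $Q_2$ gives
$$
(T+\theta I)H_2=H_2\Lambda_2-A\Delta Q_2 .
$$
As $T\succeq I/18$ and $\rho_0$ is small, $\|H_2\|\lesssim\|A\Delta\|\lesssim\min\{Zr,\rho\}$. Furthermore,
$$
HH^T=T-H_2H_2^T,\qquad H^TH=\Lambda_1-\theta I-Q_1^T\Delta Q_1.\tag{25}
$$
The first identity shows that $\|H\|$ and $\|H^{-1}\|$ are bounded. It also shows that the squared singular values of $H$ are $1+O(Z\delta+\rho)$. From $Q_1^T=H^{-1}(A-H_2Q_2^T)$ and (24), we get
$$
\|Q_1^T\Delta Q_1\|\lesssim Z^2(\delta r+r^2),\qquad s\|Q_1^TB^T\|\lesssim Zr.\tag{26}
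$$

**Proof of equation (9).** The first bound is Weyl's inequality for $K=A^TA+\theta I+\Delta$. The second is Weyl's inequality applied to both identities in (25), because $HH^T$ and $H^TH$ have the same eigenvalues. In particular, $\lambda_i$ and $t_i'=\lambda_i-\theta$ are bounded away from zero for $i\le d$.

**Proof of equation (10).** We have
$$
Ag(K)A^T-I=H\big[g(\Lambda_1)-(H^TH)^{-1}\big]H^T+H_2\,g(\Lambda_2)H_2^T .
$$
The last term has norm $O(\bar gZ^2r^2)$. By (25) and (26), replacing $(H^TH)^{-1}$ with $(\Lambda_1-\theta I)^{-1}$ costs $O(Z^2(\delta r+r^2))$. After this replacement the bracket is diagonal, with entries
$$
g(\lambda_i)-\frac1{t_i'}=-\frac{\theta+q(\lambda_i)}{\lambda_i}+\frac{\theta(t_i'-1)}{\lambda_it_i'} .
$$
The second summand is $O(Z\delta\theta+Z^2(\delta r+r^2))$ by (8) and (9). The numbers $1/\lambda_i$ and the squared singular values of $H$ are bounded and equal to $1+O(Z\delta+\rho)$. So the first summand contributes a matrix whose norm $|\cdot|$ is $(1+O(Z\delta+\rho))f$. This proves (10).

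**Proof of equation (11).** Since $g(\lambda)-1=(1-\lambda-q(\lambda))/\lambda$,
$$
g_1:=\max_{i\le d}|g(\lambda_i)-1|\lesssim Z\delta+\rho+\max_{i\le d}|q(\lambda_i)| .
$$
Split $g(K)-I$ along $Q_1$ and $Q_2$. Using (26), $s\|B\|\lesssim\rho$, and the bounds on $\|H_2\|$ and $\|B\|_F$, we obtain
$$
\begin{aligned}
s\,|A(g(K)-I)B^T|&\lesssim Zr\,(g_1+\bar g\rho),\\
\sqrt{s/N}\,\|(g(K)-I)A^T\|_F&\lesssim\sqrt s\,\delta\,(g_1+\bar g\rho),\\
\sqrt{s^3/N}\,\|(g(K)-I)B^T\|_F&\lesssim\sqrt s\,s\kappa\,(g_1+\bar g).
\end{aligned}
$$
Each of $r$, $\sqrt s\,\delta$ and $s\kappa$ is $O(v)$, and $s\le\rho$. This proves (11).

### D.3 Bounding the exceptional event: Proof of equation (12)

By the definition of $\omega$, both $\|A\|$ and $\sqrt s\|B\|$ are always at most $2+\omega\le e^{1+\omega}$. For $\eta\le2$ we have $\|g(K)\|\le2k(1+2\|K\|)^{k-1}$. So the right-hand side of (7) is at most $e^{ck(1+\omega)}$.

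The tail bound on $\omega$ gives $\mathbb Ee^{N\omega^2/4}\le7$, and hence $\mathbb Ee^{t\omega}\le7e^{t^2/N}$. By Cauchy–Schwarz,
$$
\mathbb E[\mathcal E(W^k)\mathbf 1_{\mathcal G^c}]\lesssim\exp\big(ck+ck^2/N-N/1600\big).
$$
We have $k\le145\log(1/s)\le145N/c_0$. For $c_0$ large enough, the right-hand side is at most
$$
e^{-N/2000}\lesssim s^2/N\le sv^2 .
$$
This proves (12).
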